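# Exact Convergence Rates for Probabilistic Bisection under Unbounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilistic bisection locates a threshold by querying the median of a posterior distribution and updating the posterior as if the label had a known reliability. When the labels become pure noise at the threshold, no fixed reliability is appropriate. This paper determines what the algorithm does when the $j$th label is given a weight proportional to $j^{-\gamma}$. Under the two-sided noise condition of Castro and Nowak, with exponent $\kappa>1$, we find the almost sure convergence exponent for every $\gamma\in(0,1)$. It is not unimodal in $\gamma$. It rises to the minimax exponent of active learning at $\gamma=1/2$, falls to exactly the minimax exponent of passive learning at $\gamma=\kappa/(2\kappa-1)$, and then rises again. For $\kappa>2$ it regains the active exponent at $\gamma=\kappa/(2\kappa-2)$. At $\gamma=1/2$ the posterior median has expected excess risk $O(n^{-\kappa/(2\kappa-2)})$, with no logarithmic factor, although the algorithm is told neither $n$ nor any noise parameter. The proofs rest on the fact that the two-sided hazard rate of the posterior never decreases.

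**Index Terms**

Active Learning, Probabilistic Bisection, Minimax Rates, Stochastic Approximation

## I. Introduction

The simplest active learning problem is to find a threshold on the unit interval from noisy labels. A classical method for it is the probabilistic bisection of Horstein [2]. The learner keeps a density for the threshold and requests the label of its median. It then multiplies the density by $1+b$ on the side to which the label points, and by $1-b$ on the other side. We call $b$ the *gain*. If every label is correct with probability $(1+b)/2$, this is Bayes' rule and the error decays exponentially [3], [4].

Labels are usually least reliable near the decision boundary. Following Tsybakov [5], Castro and Nowak [1] model this by letting the bias of a label vanish like the $(\kappa-1)$th power of the distance to the threshold. They show that the best excess risk with $n$ labels is of order $n^{-\kappa/(2\kappa-1)}$ for passive learning and, up to a logarithm, $n^{-\kappa/(2\kappa-2)}$ for active learning. They describe Horstein's algorithm but do not analyze it. Their upper bound runs the discretized method of [3] on three shifted grids, with spacing and gain computed from $n$ and the noise parameters.

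This leaves a natural question. The labels become less informative as the search closes in, so the learner should trust them less and less. *What does Horstein's algorithm do if its gain decreases with time and nothing else is changed?*

We answer this for the gains $b_j=aj^{-\gamma}$. There are up to four regimes, and both minimax exponents of [1] occur at the transitions between them (Theorem 1). The passive exponent occurs at a local minimum, where a singularity of the limiting posterior disappears (Theorem 2). The schedule $\gamma=1/2$ is the only one of the family that is optimal for more than one $\kappa$. It is optimal for all $\kappa>1$, up to a constant factor and at every sample size (Theorem 3).

The closest earlier work is that of Frazier, Henderson and Waeber [6]. They keep the gain fixed and repeat each query until a sequential test certifies its label. When $\kappa=2$, they show that a weighted average of the queries has error $O_P(n^{-1/2+\epsilon})$, and that the error of the medians is not $O_P(n^{-1/2})$. With a decreasing gain, the median itself attains $n^{-1/2}$. Rodriguez and Ludkovski [7] study variants that estimate the local noise level. In noisy binary search [8], [9], the gain is matched to a prescribed tolerance, and the list of queries is processed afterwards. We borrow from that literature the device of following the logarithm of the posterior mass near the target.

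Other algorithms adapt to $\kappa$ at the cost of logarithmic factors [10]–[13]. For example, the recent sequential-test bisection of Yu, Banerjee and Ritov [13] has error $O((\log^3 n/n)^{1/(2\kappa-2)})$ at fixed confidence. Several of these results need only a lower bound on the bias, whereas we use both bounds of [1]. The exponents in our last two regimes are those of stochastic approximation [14]; see the bounds for averaged iterates in [13].

The monotonicity behind our proofs makes the step length adjust itself, somewhat as in Kesten's rule [15]. It has a continuous counterpart in the flow of Bass and Burdzy [16], whose spatial derivative is the exponential of a local time; see also [17]. We do not know of an earlier use of it for bisection.

Section II defines the model and the algorithm. Section III contains the results for thresholds, and Section IV applies them to boundary fragments. Section V discusses their limitations. The longer proofs are in the Appendices.

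## II. Problem Formulation

Let $X$ be uniform on $[0,1]$, let $Y\in\{0,1\}$, and put $\eta(x)=\Pr(Y=1\mid X=x)$. Write $m=2\eta-1$ and $\beta=\kappa-1>0$. The class $\mathcal P(\kappa,c,C)$ consists of the distributions for which there is a $\theta\in[0,1]$ such that $m(x)$ has the sign of $x-\theta$ and

$$2c|x-\theta|^\beta\le |m(x)|\le 2C|x-\theta|^\beta,\qquad x\in[0,1]. \tag{1}$$

In [1] the lower bound is required only where $|\eta-1/2|\le\delta$. That implies (1) with $\min\{c,\delta\}$ in place of $c$. We do not assume that $\eta$ is monotone or continuous.

Let $\mathcal E(G)$ be the excess risk of the classifier that predicts 1 on $G$. By (1),

$$\frac{2c}{\kappa}|t-\theta|^\kappa\le\mathcal E([t,1])\le\frac{2C}{\kappa}|t-\theta|^\kappa . \tag{2}$$

Fix $a,\gamma\in(0,1)$ and set $b_j=aj^{-\gamma}$. The algorithm starts from the density $p_0\equiv1$ on $[0,1]$. For $j=1,2,\dots$ it does the following.

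1. Let $X_j$ be the median of $p_{j-1}$.
2. Obtain a label $Y_j$, equal to 1 with conditional probability $\eta(X_j)$ given the past, and put $\sigma_j=2Y_j-1$.
3. With $s_j(x)=1$ for $x\le X_j$ and $s_j(x)=-1$ for $x>X_j$, set

$$p_j(x)=p_{j-1}(x)\,\bigl(1+b_j\sigma_js_j(x)\bigr). \tag{3}$$

Since $X_j$ is the median, $p_j$ is again a probability density. We call it the posterior, although it is not the posterior under the true noise. Its measure and distribution function are $\pi_j$ and $F_j$. After $n$ labels the estimate is $\widehat\theta_n=X_{n+1}$ and the classifier is $\widehat G_n=[\widehat\theta_n,1]$.

## III. One-Dimensional Threshold Classifiers ($d=1$)

### A. The convergence exponent

Let $\gamma_1=\kappa/(2\kappa-1)$ and $\gamma_2=\kappa/(2\kappa-2)$. For $\gamma\in(0,1)$ define

$$\chi(\gamma)=\begin{cases}\gamma/(\kappa-1), & \gamma\le 1/2,\\ (1-\gamma)/(\kappa-1), & 1/2\le\gamma\le\gamma_1,\\ \gamma/\kappa, & \gamma_1\le\gamma\le\gamma_2,\\ (1-\gamma)/(\kappa-2), & \gamma_2\le\gamma .\end{cases} \tag{4}$$

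The last case occurs only if $\kappa>2$.

**Theorem 1** (Exact Exponent). *Let $\kappa>1$ and $a,\gamma\in(0,1)$. For every distribution in $\mathcal P(\kappa,c,C)$ with $0<\theta<1$, almost surely*

$$\limsup_{n\to\infty}\frac{\log|\widehat\theta_n-\theta|}{\log n}=-\chi(\gamma),\qquad \limsup_{n\to\infty}\frac{\log\mathcal E(\widehat G_n)}{\log n}=-\kappa\chi(\gamma).$$

The upper bound is proved in Appendix B and the lower bound in Appendix C. At the breakpoints,

$$\kappa\chi(1/2)=\frac{\kappa}{2\kappa-2},\qquad \kappa\chi(\gamma_1)=\frac{\kappa}{2\kappa-1},\qquad \kappa\chi(\gamma_2)=\frac{\kappa}{2\kappa-2}\quad(\kappa>2).$$

For $\kappa>2$ the graph of $\kappa\chi$ therefore has the shape of the letter M. Its two peaks are at the active minimax exponent and its valley is at the passive one. For $\kappa=3$, for instance, the schedules $\gamma=1/2,\ 3/5,\ 3/4$ give risk exponents $3/4,\ 3/5,\ 3/4$.

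The valley is visible in the shape of the posterior. Write $I(r)=[\theta-r,\theta+r]\cap[0,1]$.

**Theorem 2** (Limiting Posterior). *In the setting of Theorem 1, let $\gamma>1/2$. Almost surely $\pi_n$ converges in total variation to a measure $\pi_\infty$ with a positive density, and*

$$\lim_{r\to0}\frac{\log\pi_\infty(I(r))}{\log r}=\min\left\{1,\ \frac{(\kappa-1)(2\gamma-1)}{1-\gamma}\right\}.$$

*The right-hand side is less than 1 exactly when $\gamma<\gamma_1$.*

The proof is in Appendix B. For $\gamma>1/2$ the median thus finds the threshold even though the posterior never concentrates.

The following informal account explains (4); it is not used in the proofs. Let $\epsilon$ be the error at time $n$. A query changes $\log p_n(\theta)$ by about $b_n|m(X_n)|-b_n^2/2$ on average, and it moves the median by about $b_n/(2p_n(X_n))$.

- If $\gamma<1/2$, the density at $\theta$ collapses unless the bias is comparable to the gain. This gives $\epsilon^\beta\approx b_n$.
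- If $1/2<\gamma<\gamma_1$, the density at $\theta$ grows polynomially, which requires $nb_n\epsilon^\beta\approx1$.
- If $\gamma>\gamma_1$, the density stops growing and the queries follow a Robbins–Monro recursion. Its fluctuations satisfy $\epsilon^\kappa\approx b_n$. Beyond $\gamma_2$ its steps are too short to reach that accuracy.

At the valley both $nb_n\epsilon^\beta\approx1$ and $\epsilon^\kappa\approx b_n$ hold. Hence $n\epsilon^{2\kappa-1}\approx1$, which is the balance that determines the passive rate in [1].

### B. Minimax optimality of the square-root schedule

At the first peak we obtain a bound that is nonasymptotic and uniform over the class, including thresholds at the ends of the interval.

**Theorem 3** (Square-Root Gains). *Let $b_j=a/\sqrt j$ with any $a\in(0,1)$. For all $\kappa>1$, $q\ge1$ and $n\ge1$,*

$$\sup_{\mathcal P(\kappa,c,C)}\Bigl(\mathbb E|\widehat\theta_n-\theta|^q\Bigr)^{1/q}\le \mathrm{const}(\kappa,c,C,a,q)\; n^{-\frac1{2\kappa-2}} .$$

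*In particular, $\sup_{\mathcal P(\kappa,c,C)}\mathbb E\,\mathcal E(\widehat G_n)\le\mathrm{const}(\kappa,c,C,a)\,n^{-\kappa/(2\kappa-2)}$.*

The proof is in Appendix D. By [1, Theorem 1], for $C>c$ no active learner improves on this risk by more than a constant factor, even if it knows $n,\kappa,c$ and $C$.

### C. The hazard rate of the posterior

The density $p_j(x)$ rises and falls with the labels, but a normalized version of it moves in one direction only. For $0<x<1$ define

$$h_j(x)=\frac{p_j(x)}{\min\{F_j(x),1-F_j(x)\}},\qquad \mu_j(dx)=h_j(x)\,dx .$$

Let $\langle x,y\rangle$ be the closed segment with endpoints $x$ and $y$. Integrating from the median gives

$$\min\{F_j(x),1-F_j(x)\}=\tfrac12\exp\bigl(-\mu_j(\langle x,X_{j+1}\rangle)\bigr). \tag{5}$$

**Lemma 1.** *For every sequence of labels, $h_j\ge h_{j-1}\ge2$. The measure $\mu_j-\mu_{j-1}$ is carried by $\langle X_j,X_{j+1}\rangle$ and has total mass $-\log(1-b_j^2)\ge b_j^2$.*

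*Moreover, let $I$ be an interval containing $X_j$. Let $z$ be the $\mu_{j-1}$-mass of the part of $I$ on the same side of $X_j$ as $X_{j+1}$. Then $(\mu_j-\mu_{j-1})(I)\ge b_j\min\{b_j,z\}$.*

*Proof:* Clearly $h_0\ge2$. Write $b=b_j$ and $F=F_{j-1}$, and suppose $\sigma_j=1$. Then $F(X_{j+1})=1/(2+2b)$. To the left of $X_{j+1}$, the numerator and denominator of $h$ are both multiplied by $1+b$. To the right of $X_j$, both are multiplied by $1-b$. In between,

$$\frac{h_j(x)}{h_{j-1}(x)}=\frac{(1+b)F(x)}{1-(1+b)F(x)}\ge1 .$$

By (5), the mass of $[X_{j+1},X_j]$ is $\log(1+b)$ under $\mu_{j-1}$ and $-\log(1-b)$ under $\mu_j$. This gives the total added mass.

The displayed ratio increases towards $X_j$. Hence a piece adjacent to $X_j$ with $\mu_{j-1}$-mass $z\le\log(1+b)$ receives at least the fraction $z/\log(1+b)\ge z/b$ of the added mass. A longer piece receives all of it.

The case $\sigma_j=-1$ is the mirror image, except that the ratio at the single point $X_j$ equals 1. ∎

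Measured by $\mu_j$, the queries perform a walk with steps of about $b_j$, and every step permanently lengthens the ground it covers. We will show that the walk lengthens intervals on both sides of $\theta$ while the gain is still large. Once the gain is small, it is unlikely to cross these intervals against the bias of the labels.

## IV. Boundary Fragments ($d>1$)

In the class $\mathrm{BF}(\alpha,\kappa,L,c,C)$ of [1], the features are uniform on $[0,1]^d$. The Bayes set is the epigraph of a function $g^*:[0,1]^{d-1}\to[0,1]$ with Hölder smoothness $\alpha\ge1$ and constant $L$. Condition (1) holds on each vertical line, with $\theta$ the value of $g^*$ there. Put $\rho=(d-1)/\alpha$.

The estimator of [1, Section IV-B] searches $(M+1)^{d-1}$ equally spaced vertical lines and interpolates the results by piecewise polynomials. Its risk bound exceeds the lower bound of [1, Theorem 3] by a logarithmic factor. Changing the line search removes that factor.

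**Corollary 1.** *Let $\kappa>1$ and $M\asymp n^{1/(\alpha(2\kappa-2)+d-1)}$. On each line run (3) with $b_j=a/\sqrt j$ for $N=\lfloor n/(M+1)^{d-1}\rfloor$ steps. The interpolated classifier satisfies*

$$\sup_{\mathrm{BF}(\alpha,\kappa,L,c,C)}\mathbb E\,\mathcal E(\widehat G_n)=O\bigl(n^{-\frac{\kappa}{2\kappa+\rho-2}}\bigr).$$

*Proof:* At each point, the interpolant $\widehat g$ combines a bounded number of line estimates with bounded coefficients. With exact values on the lines its error would be $O(M^{-\alpha})$. These facts are [1, (21) and Lemma 3] for $\alpha>1$, and are immediate for the piecewise constant fit used when $\alpha=1$. Theorem 3 with $q=\kappa$ now gives

$$\mathbb E\|\widehat g-g^*\|_\kappa^\kappa=O\bigl(M^{-\alpha\kappa}+N^{-\kappa/(2\kappa-2)}\bigr).$$

Apply (2) on each vertical line and substitute $M$ and $N$. ∎

## V. Final Remarks

With gain $a/\sqrt j$, Horstein's algorithm is rate optimal under the two-sided condition (1) for every $\kappa>1$. It needs no grid, repeated queries, restarts or averaging.

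There are several limitations. Away from $\gamma=1/2$ we identify only the almost sure exponent. The bounded noise case $\kappa=1$ needs a different schedule: with square-root gains $p_n\le e^{2\sqrt n}$, so the steps cannot shrink exponentially. In Corollary 1 the number of lines still depends on $\alpha$ and $\kappa$. Finally, we use the upper bound in (1) to compare the posterior on the two sides of the threshold. We do not know whether the first assertion of Theorem 3 survives without it.

## Appendix A: Auxiliary Lemmas

Throughout, $K$ is a positive constant that depends only on $\kappa,c,C,a,\gamma$ and may change from line to line. We generate the labels from independent uniform variables by $Y_j=\mathbf 1\{U_j\le\eta(X_j)\}$. Let $\mathcal F_j$ be generated by $U_1,\dots,U_j$, and put $\xi_j=\sigma_j-m(X_j)$.

Ville's inequality states that a nonnegative supermartingale started at 1 ever reaches $x$ with probability at most $1/x$. Together with Hoeffding's lemma it gives the following. For predictable $\phi_i$ and $\lambda,t>0$, with probability at least $1-e^{-\lambda t}$,

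$$\sum_{i\le j}\phi_i\xi_i\le t+\frac\lambda2\sum_{i\le j}\phi_i^2\quad\text{for all } j. \tag{6}$$

For an interval $A$, let $\bar p_j(A)=\pi_j(A)/|A|$, and let $s_j(A)$ be the $\pi_{j-1}$-average of $s_j$ over $A$. For $A=I(0)=\{\theta\}$ these mean $p_j(\theta)$ and $s_j(\theta)$. By (3),

$$\log\frac{\bar p_j(A)}{\bar p_{j-1}(A)}=\sigma_j\operatorname{artanh}\bigl(b_js_j(A)\bigr)+\tfrac12\log\bigl(1-b_j^2s_j(A)^2\bigr). \tag{7}$$

We have $m(X_j)s_j(\theta)=|m(X_j)|$. Also $s_j(I(r))=s_j(\theta)$ unless $X_j\in I(r)$, in which case $|m(X_j)|\le Kr^\beta$. So for $r\ge0$ there are predictable $\phi_l$ with $|\phi_l|\le Kb_l$ such that

$$\log\frac{\bar p_j(I(r))}{\bar p_i(I(r))}\ge\sum_{i<l\le j}\bigl(b_l|m(X_l)|-Kb_lr^\beta-Kb_l^2+\phi_l\xi_l\bigr). \tag{8}$$

Call $j$ a *visit* to an interval $I$ if $X_j\in I$. Call it a *light visit* if, in addition, $\pi_{j-1}(I)\le1/4$. At a light visit, $1/4\le F_{j-1}\le3/4$ on $I$. This fact and Lemma 1 give

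$$\mu_{j-1}(I)\le4\pi_{j-1}(I)\le1\ \text{ at a light visit } j,\qquad \mu_j\ge2\pi_i\ \text{ for all } i\le j. \tag{9}$$

Define

$$Q_n(I)=\sum_{j\le n,\ X_j\in I}b_j^2,\qquad \Lambda(I)=\sum_{\text{light visits } j \text{ to } I}b_j^2,\qquad S_N=\sum_{N/2<j\le N}b_j|m(X_j)| .$$

Fix $R_0\in(0,1]$ with $2CR_0^\beta\le1/2$.

**Lemma 2.** *Let $N\ge8$ be a power of two and $R>0$. If $S_N\le cR^\beta Nb_N/8$, then $\pi_i(I(R))\ge\min\{1/4,\,Nb_N^2/16\}$ for some $i\in[N/2,N)$.*

*Proof:* At most $N/16$ of the times in $(N/2,N]$ fail to be visits to $I(R)$. Hence at least $N/2-1-N/8\ge N/4$ pairs of consecutive times in that range are both visits. Let $j\le N$ be the last visit. Lemma 1 gives $\mu_{j-1}(I(R))\ge Nb_N^2/4$. By (9), $i=j-1$ has the required property. ∎

**Lemma 3.** *Let $I$ be an interval containing $\theta$, and let each of $A,A'$ be a subinterval of $I$ or $\{\theta\}$. For $\lambda,t>0$, with probability at least $1-e^{-\lambda t}$, for all $j$,*

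$$\log\frac{\bar p_j(A)}{\bar p_j(A')}\le t+K\Bigl(\lambda Q_j(I)+Q_j(A)+\sum_{i\le j,\ X_i\in I}b_i|m(X_i)|\Bigr).$$

*The last sum may be omitted if $A'=\{\theta\}$.*

*Proof:* Subtract (7) for $A'$ from (7) for $A$. The difference of the last terms is at most $Kb_i^2$. It is nonpositive if $X_i\notin A$, because then $|s_i(A)|=1$.

The difference of the first terms is $\phi_i\xi_i+\phi_im(X_i)$, where

$$\phi_i=\operatorname{artanh}(b_is_i(A))-\operatorname{artanh}(b_is_i(A')),\qquad |\phi_i|\le Kb_i\mathbf 1\{X_i\in I\}.$$

Now apply (6). If $A'=\{\theta\}$, then $\phi_im(X_i)\le0$. ∎

**Lemma 4.** *Let $I=I(R)$ with $0<R\le R_0$, and let $0\le N'<N$ and $t>0$. With probability at least $1-e^{-t}$, every light visit $l\in(N',N]$ satisfies*

$$\sum_{N'<j\le l,\ X_j\in I}b_j\le K\Bigl(1+t+\log^+\bar p_{l-1}(I)+\frac{(\mu_{l-1}-\mu_{N'})(I)}{b_N}\Bigr).$$

*Proof:* If $\mu_0(I)=\infty$, there are no light visits, by (9). Otherwise $\Phi_j=\log\mu_j(I)+\mu_j(I)/b_N$ is finite and nondecreasing.

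At a visit $j\le N$, each label has conditional probability at least $1/4$. With at least that probability, the median therefore moves to a side carrying at least half of $\mu_{j-1}(I)$. In that case Lemma 1 gives

$$\Phi_j-\Phi_{j-1}\ge\min\{b_j^2/b_N,\ \log(1+b_j/2)\}\ge b_j/3 .$$

Hence, at a visit,

$$\mathbb E[e^{\Phi_{j-1}-\Phi_j}\mid\mathcal F_{j-1}]\le1-\tfrac14(1-e^{-b_j/3})\le e^{-b_j/16}.$$

By Ville's inequality, with probability at least $1-e^{-t}$,

$$\frac1{16}\sum_{N'<j\le i,\ X_j\in I}b_j\le\Phi_i-\Phi_{N'}+t\qquad\text{for } N'\le i\le N.$$

Take $i=l-1$. By (9), $\mu_{l-1}(I)/\mu_{N'}(I)\le4\pi_{l-1}(I)/(2|I|)=2\bar p_{l-1}(I)$. The remaining term $b_l$ is at most 1. ∎

Let $N_0$ be a power of two. Apply Lemma 4 with $t=N^{\gamma/2}$ at the last light visit of each block $(N/2,N]$, where $N>N_0$ is a power of two. Multiply by $b_{N/2}\le2b_N$ and add over the blocks. The increments of $\mu(I)$ add up to at most 1, by (9). Therefore, with probability at least $1-K\exp(-N_0^{\gamma/2})$,

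$$\Lambda(I)\le K+\sum_{j\le N_0}b_j^2+K\sum_{N=2N_0,\,4N_0,\,\dots}b_N\max_{0\le j\le N}\log\bar p_j(I). \tag{10}$$

The next lemma shows that once $I(R)$ has held some posterior mass, a prescribed part of it has acquired $\mu$-mass.

**Lemma 5.** *Let $I=I(R)$ with $0<R\le R_0$, and let $J\subset I$ be an interval of length $R/2$. Let $N\ge1$, $0<v\le\min\{1/4,\,b_N/R^\beta\}$, $\lambda\ge1$ and $t>0$. Outside an event of probability at most $e^{-\lambda t}+\exp(-R^{-\beta})$, if $\pi_i(I)\ge v$ for some $i\le N$, then*

$$\mu_N(J)\ge v\exp\bigl(-t-K-K\lambda\Lambda(I)\bigr).$$

*Proof:* Let $\tau$ be the first such $i$. Every visit $l\le\tau$ is light and has $\mu_{l-1}(I)\le4v$. Thus $Q_\tau(I)\le\Lambda(I)$. Lemma 4, with $N'=0$ and $R^{-\beta}$ in place of $t$, gives

$$\sum_{j\le\tau,\ X_j\in I}b_j|m(X_j)|\le KR^\beta\bigl(1+R^{-\beta}+\log(1/R)+4v/b_N\bigr)\le K .$$

Apply Lemma 3 at time $\tau$ with $A=I$ and $A'=J$. The claim follows because $|J|\ge|I|/4$ and $\mu_N(J)\ge2\pi_\tau(J)$. ∎

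The last lemma shows that an interval of large $\mu$-mass is hard to cross. We state it to the right of $\theta$. Its mirror image has the same proof.

**Lemma 6.** *There is a constant $K_1$, depending only on $\kappa,c,C,a,\gamma$, with the following property. Let $\theta+R<1$, $x=\theta+R/2$, $J=[x,\theta+R]$, and $z_j=\log^+(1/(2F_j(x)))$. Suppose that $n/4\le N\le n/2$ and $\lambda=R^\beta/(K_1b_n)\ge1$. Then for $u>0$,*

$$\Pr\Bigl(\widehat\theta_n>\theta+R,\ \ \mu_n(J)\ge u,\ \ z_N\le R^\beta nb_n/K_1\Bigr)\le e^{1-\lambda u}.$$

*Proof:* Let $w=2c(R/2)^\beta$. Put $\tilde\sigma_j=1$ if $U_j\le(1+w)/2$ and $\tilde\sigma_j=-1$ otherwise. Set $\zeta_j=-\log(1+b_j\tilde\sigma_j)$.

If $z_{j-1}>0$, then $X_j>x$ and $\sigma_j\ge\tilde\sigma_j$, so $z_j\le(z_{j-1}+\zeta_j)^+$. If $z_{j-1}=0$, then $z_j\le Kb_j$.

On the event in question, $z_n\ge u$ by (5). Also $z_N\le\frac w2\sum_{N<j\le n}b_j$ if $K_1$ is large. Start just after the last zero of $z$ in $[N,n]$, or at $N$ if there is none. This gives

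$$u\le z_n\le Kb_N+T,\qquad T=\max_{N\le l\le n}\ \sum_{l<j\le n}(\zeta_j+wb_j/2).$$

The $\zeta_j$ are independent, and $\zeta_j\le-b_j\tilde\sigma_j+Kb_j^2$. For $j\ge N$ we have $b_j\le\lambda b_j\le4R^\beta/K_1$. So for large $K_1$,

$$\mathbb E\,e^{\lambda(\zeta_j+wb_j/2)}\le\exp\bigl(\lambda b_j(-w/2+Kb_j+\lambda b_j/2)\bigr)\le1,$$

and $\lambda Kb_N\le1$. Ville's inequality, with the variables taken in the order $n,n-1,\dots$, gives $\Pr(T\ge u-Kb_N)\le e^{1-\lambda u}$. ∎

## Appendix B: Proof of the Upper Bound in Theorem 1, and of Theorem 2

Note that $\chi=\max\{\chi_1,\chi_2\}$, where

$$\chi_1=\frac{\min\{\gamma,1-\gamma\}}{\beta},\qquad \chi_2=\min\Bigl\{\frac\gamma\kappa,\ \frac{1-\gamma}{(\kappa-2)^+}\Bigr\},$$

and division by zero gives $+\infty$. We have $\chi_2>\chi_1$ only when $\gamma>\gamma_1$.

Say that $f>0$ is *attained* if, almost surely, $|\widehat\theta_n-\theta|\le n^{-f}$ for all large $n$. We must show that every $f<\chi$ is attained. The statement about the risk then follows from (2).

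### A. Every $f<\chi_1$ is attained

Apply (8) with $i=0$, $j=N$ and $r=N^{-1/\beta}$. Bound the martingale by (6) with $\lambda=1$ and $t=\log N$. By the Borel–Cantelli lemma, almost surely, for all large powers of two $N$,

$$S_N+\log\frac1{\pi_N(I(N^{-1/\beta}))}\le K\Bigl(\log N+\sum_{j\le N}b_j^2\Bigr)\le K\,Nb_N\,N^{-\beta\chi_1}\log N. \tag{11}$$

Both terms on the left are nonnegative.

Fix $f<f'<\chi_1$. For $R=2^{-k}$, let $J=[\theta+R/2,\theta+R]$, and let $N$ be the power of two in $[R^{-1/f'},2R^{-1/f'})$. Put $v=b_N/R^\beta$. Since $\beta f'<\min\{\gamma,1-\gamma\}$, both $v$ and $v/(Nb_N^2)$ tend to zero as $k\to\infty$. By (11) and Lemma 2, almost surely $\max_{i\le N}\pi_i(I(R))\ge v$ for all large $k$.

Use (10) with $N_0\asymp\sqrt k$ and the trivial bound $\bar p_j(I(R))\le2^k$. It gives $\Lambda(I(R))\le Kk^{1-\gamma/2}$, with failure probabilities that are summable in $k$. Now apply Lemma 5 with $\lambda=1$ and $t=\sqrt k$. Almost surely, for all large $k$,

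$$\mu_N(J)\ge u_k:=b_NR^{-\beta}\exp(-Kk^{1-\gamma/2}).$$

Given $n$, choose $k$ with $n^{-f}/2<R\le n^{-f}$. Then $N\asymp n^{f/f'}$, so eventually $N\le n$ and $\mu_n(J)\ge u_k$. Let $N_1$ be the power of two in $(n/4,n/2]$. For large $n$ we have $N_1^{-1/\beta}\le R/2$, and then (11) gives $z_{N_1}=o(R^\beta nb_n)$. Finally,

$$R^\beta/b_n\to\infty,\qquad u_kR^\beta/b_n=n^{\gamma(1-f/f')-o(1)} .$$

The probabilities in Lemma 6, applied with starting time $N_1$, are therefore summable in $n$. Hence $\widehat\theta_n\le\theta+n^{-f}$ eventually. The left side is treated in the same way.

### B. Proof of Theorem 2

Let $\gamma>1/2$. By Lemma 1, $h_n$ increases to a limit $h_\infty$ with $\int(h_\infty-h_0)<\infty$. Let $\mu_\infty$ be the corresponding measure.

By Part A, $X_n\to\theta$. So $\theta$ and all the queries lie in the interior of a random compact interval $H\subset(0,1)$, and $\mu_\infty(H)<\infty$. By (5), on $H$ the ratio $p_n/h_n$ converges and stays between a positive random constant and $1/2$. Dominated convergence gives convergence of $p_n$ in $L^1(H)$. On each component of $[0,1]\setminus H$ the density $p_n$ is constant, and by (5) its mass has a positive limit. This proves the first assertion. It also shows that we may compute the local exponent with $\mu_\infty$ in place of $\pi_\infty$.

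Put $\nu_0=(2\gamma-1)/\chi_1=\beta(2\gamma-1)/(1-\gamma)$. Always $\mu_\infty(I(r))\ge2r$ for $r\le1$. If $f<\chi_1$ and $r$ is small, all steps after time $r^{-1/f}+1$ lie in $I(r)$. Lemma 1 then gives $\mu_\infty(I(r))\ge r^{(2\gamma-1)/f}/K$. Hence the upper limit of $\log\mu_\infty(I(r))/\log r$ is at most $\min\{1,\nu_0\}$.

Let $\nu\in[0,1]$ be the lower limit. By monotonicity it may be computed along $r=2^{-k}$. Fix a rational $\omega\in(0,1)$, and set $R=r^\omega$ and $N=\lceil R^{-1/\chi_1}\rceil$. Then $R^\beta\sum_{j\le N}b_j\le K$, and also $\sum_jb_j^2\le K$. Apply Lemma 3 with $A=I(r)$, $A'=I=I(R)$, $\lambda=1$ and $t=\sqrt k$. Almost surely,

$$\pi_N(I(r))\le r^{1-\omega-o(1)}\,\pi_N(I(R)).$$

The mass added to $\mu$ after time $N$ is at most $KN^{1-2\gamma}\le KR^{\nu_0}$. Since $\mu_N$ and $\pi_N$ are comparable on $H$,

$$\mu_\infty(I(r))\le r^{1-\omega-o(1)}\,\mu_\infty(I(r^\omega))+Kr^{\omega\nu_0}.$$

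Thus $\nu\ge\min\{1-\omega+\omega\nu,\ \omega\nu_0\}$. If $\nu<1$, the first entry exceeds $\nu$, so $\nu\ge\omega\nu_0$. Letting $\omega\to1$ gives $\nu\ge\min\{1,\nu_0\}$. ∎

### C. Every $f<\chi_2$ is attained when $\gamma>\gamma_1$

In this range Part B gives $\mu_\infty(I(r))=r^{1+o(1)}$. Suppose that $f$ is attained, and let

$$0<f'<\min\{\gamma/\kappa,\ (1-\gamma+f)/\beta\}.$$

Apply Lemma 6 with $R=n^{-f'}$ and $N=\lfloor n/2\rfloor$. Since $h_n\ge2$, the condition $\mu_n(J)\ge u$ always holds with $u=R$. By (5), almost surely, for large $n$,

$$z_N\le\mu_\infty(I(N^{-f}))=n^{-f+o(1)}=o(R^\beta nb_n).$$

Also $\lambda u=R^\kappa/(K_1b_n)$ grows polynomially. By the Borel–Cantelli lemma, applied on both sides of $\theta$, the exponent $f'$ is attained.

Let $f^*$ be the supremum of the attained exponents, which is positive by Part A. We have shown that $f^*\ge\min\{\gamma/\kappa,(1-\gamma+f^*)/\beta\}$. Thus either $f^*\ge\gamma/\kappa$ or $(\kappa-2)f^*\ge1-\gamma$. In both cases $f^*\ge\chi_2$. ∎

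## Appendix C: Proof of the Lower Bound in Theorem 1

Fix $f>\chi(\gamma)$. Let $E$ be the event that $|\widehat\theta_n-\theta|\le n^{-f}$ for all large $n$. It suffices to show that $\Pr(E)=0$.

### A. The case $\gamma\le1/2$

Here $\sum b_j^2=\infty$, and $|m(X_j)|=o(b_j)$ on $E$. Sum (7) for $A=\{\theta\}$. By (6) with a small $\lambda$, the martingale part is almost surely at most $\frac14\sum_{j\le n}b_j^2+O(1)$. The last terms of (7) add up to at most $-\frac12\sum_{j\le n}b_j^2$. Hence $p_n(\theta)\to0$ almost surely on $E$.

Since $h_n\ge2$, it follows that $\min\{F_n(\theta),1-F_n(\theta)\}\to0$. The increments of $F_n(\theta)$ have size at most $1/2$, so $F_n(\theta)$ tends to 0 or to 1. Suppose it tends to 0; the other case is symmetric. Then there is an $N$ such that $X_j>\theta$ for all $j>N$.

As $X_j\to\theta$, there are infinitely many $n>N$ with $X_{n+1}<\min_{N<j\le n}X_j$. For such $n$, the ratio $p_n/p_N$ is constant on $[0,X_{n+1}]$. Therefore

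$$F_n(\theta)=\frac{F_N(\theta)}{2F_N(X_{n+1})}\ge\frac{F_N(\theta)}2>0,$$

which contradicts $F_n(\theta)\to0$.

### B. The case $1/2<\gamma\le\gamma_2$

As in posterior matching [18], we follow the quantile of $\theta$. Put $\Delta_n=F_n(\theta)-1/2$. By (3),

$$\Delta_j=\Delta_{j-1}+\tilde b_j\sigma_j,\qquad \tilde b_j=b_j\bigl(1/2-|\Delta_{j-1}|\bigr). \tag{12}$$

For each $r$, the process $\bar p_n(I(r))\exp(-\sum_{j\le n}b_j|m(X_j)|)$ is a supermartingale started at 1. By Ville's inequality, almost surely, for all large $k$ its supremum at $r=2^{-k}$ is at most $k^2$.

On $E$ we have $\sum_j b_j|m(X_j)|<\infty$, because $f>(1-\gamma)/\beta$. Fix $f'\in(\chi,f)$. Then, almost surely on $E$,

$$|\Delta_n|\le\pi_n(I(n^{-f}))\le n^{-f'}\quad\text{for all large } n.$$

Squaring (12) and summing over $n<j\le2n$ gives

$$\sum\tilde b_j^2=\Delta_{2n}^2-\Delta_n^2-2\sum\Delta_{j-1}\tilde b_jm(X_j)-2\sum\Delta_{j-1}\tilde b_j\xi_j .$$

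Insert the predictable indicator $\mathbf 1\{|\Delta_{j-1}|\le n^{-f'}\}$ in the last sum. On $E$ this eventually changes nothing. By (6) and the Borel–Cantelli lemma, the resulting sum is almost surely $O(n^{1/2-\gamma-f'}\log n)$. So, almost surely on $E$,

$$n^{1-2\gamma}=O\bigl(n^{-2f'}+n^{1-\gamma-\kappa f'}+n^{1/2-\gamma-f'}\log n\bigr).$$

This is impossible, because $f'>\gamma/\kappa\ge\gamma-1/2$.

### C. The case $\gamma>\gamma_2$

This part is in the spirit of Pemantle's nonconvergence argument [19]. Here $\beta>1$ and $\beta(\gamma-1/2)>1/2$.

By Appendix B, $\Delta_n\to0$ almost surely. Between $\theta$ and $\widehat\theta_n$ we have $p_n\ge1-2|\Delta_n|$, since $h_n\ge2$. So eventually $|\widehat\theta_n-\theta|\le2|\Delta_n|$.

Let $\epsilon_n=n^{1/2-\gamma}$ and $T_n=\sum_{j>n}\tilde b_j\xi_j$. The series converges, and (6) gives $T_n=O(\epsilon_n\log n)$ almost surely. By (12), on $E$,

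$$\Delta_n+T_n=-\sum_{j>n}\tilde b_jm(X_j)=O(n^{1-\gamma-\beta f}). \tag{13}$$

On $E$, the exponent $f$ can therefore be replaced by any number below $\min\{\gamma-1/2,\ \beta f-(1-\gamma)\}$. The map $f\mapsto\beta f-(1-\gamma)$ has slope greater than 1 and fixed point $\chi$. After finitely many repetitions we reach any exponent below $\gamma-1/2$. Inserting such an exponent, close to $\gamma-1/2$, in (13) gives $\Delta_n+T_n=o(\epsilon_n)$ on $E$.

Define $T_n'$ like $T_n$, but replace the $j$th term by $b_j\operatorname{sign}(U_j-1/2)$ whenever $|\Delta_{j-1}|>1/4$ or $|m(X_j)|>1/2$. Almost surely $T_n'=T_n$ for large $n$. The new terms are martingale differences bounded by $b_j$, with conditional variance at least $3b_j^2/64$. Given $\mathcal F_n$, the variable $T_n'$ thus has mean zero, variance at least $\epsilon_n^2/K$, and fourth moment at most $K\epsilon_n^4$.

The Paley–Zygmund inequality for $(\Delta_n+T_n')^2$ gives

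$$\Pr(A_n\mid\mathcal F_n)\ge1/K,\qquad A_n=\{|\Delta_n+T_n'|\ge\epsilon_n/K\}.$$

Since $\Pr(E\mid\mathcal F_n)\to\mathbf 1_E$ in $L^1$, we get $\Pr(E\cap A_n)\ge\Pr(E)/K-o(1)$. But $\Pr(E\cap A_n)\to0$. Hence $\Pr(E)=0$. ∎

## Appendix D: Proof of Theorem 3

Let $\gamma=1/2$ and $\theta\in[0,1]$. Put $r_n=n^{-1/(2\beta)}$, $I_n=I(r_n)$, $Q_n=Q_n(I_n)$ and $Q_0=0$. We use repeatedly that $r\le|I(r)|\le2r$ for $r\le1$, and that

$$\sum_{j\le n,\ X_j\in I_n}b_j|m(X_j)|\le K,\qquad \sum_{i<j\le n}b_j^2\le1+\log\frac n{i+1}\quad(0\le i<n). \tag{14}$$

Say that a family of random variables has *exponential tails* if each exceeds $u$ with probability at most $Ke^{-u/K}$, for all $u>0$. It suffices to check this for $u$ above a constant.

**Step 1: light visits.** We claim that for $0<R\le R_0$,

$$\Pr\bigl(\Lambda(I(R))>u\bigr)\le K\exp(-e^{u/4}/K). \tag{15}$$

For each $N$, with probability at least $1-\exp(-N^{1/4})$,

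$$\max_{j\le N}\log\bar p_j(I(R))\le N^{1/4}+K(1+\log N).$$

This is trivial if $R\ge r_N$. Otherwise it follows from (14) and Lemma 3 with $A=I(R)$, $A'=I=I_N$ and $\lambda=1$. Substituting in (10) gives $\Lambda(I(R))\le K+\log N_0$ with probability at least $1-K\exp(-N_0^{1/4})$. This proves (15).

**Step 2: the $Q_n$ have exponential tails.** Let $\varepsilon\in(0,1/4)$ be a small constant, let $u$ be large, and put $i=\lfloor ne^{-u/2}\rfloor$. By (14), the event $Q_n>u$ is possible only if $i\ge1$ and $r_n\le R_0$. Suppose that

$$Q_n>u,\qquad Q_i\le2u,\qquad \Lambda(I_n)\le\varepsilon u .$$

By (14), $Q_i(I_n)>u/2-1>\Lambda(I_n)$. So there is a first visit $j+1\le i$ to $I_n$ that is not light. For this $j$ we have $Q_j(I_n)\le\varepsilon u$ and

$$\log\frac{\bar p_j(I_n)}{\bar p_j(I_i)}\ge\log\frac{r_i}{8r_n}\ge\frac u{4\beta}-\log8 .$$

Apply Lemma 3 with $A=I_n$, $A'=I=I_i$, $\lambda=\varepsilon$ and $t=\varepsilon u$. Outside probability $e^{-\varepsilon^2u}$, the left side is at most $\varepsilon u+K(3\varepsilon u+1)$. The two bounds are incompatible when $\varepsilon$ is small and $u$ is large. Together with (15), this gives

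$$\Pr(Q_n>u)\le\Pr(Q_i>2u)+Ke^{-u/K}.$$

Iterate until the index is zero. The level doubles each time, so the error terms add up to at most $Ke^{-u/K}$.

**Step 3: mass near the threshold.** Let $N$ range over the powers of two. We first show that the variables $V_N=-\log(r_Np_N(\theta))$ have exponential tails. They are bounded for $N\le4$, so let $N\ge8$ and let $u$ be large.

Use (8) with $r=0$, and apply (6) to $\pm\phi$ on the block $(N/2,N]$. Outside probability $Ke^{-u/K}$,

$$\log\frac{p_N(\theta)}{p_i(\theta)}\ge\sum_{i<j\le N}b_j|m(X_j)|-\frac u4\qquad\text{for all } i\in[N/2,N]. \tag{16}$$

Suppose also that $V_N>u$ and $V_{N/2}\le2u$. Then (16) with $i=N/2$ gives $S_N\le2u$. Define $R$ by $R^\beta\sqrt N=16u/(ac)$. By Lemma 2, there is an $i\in[N/2,N)$ with $\bar p_i(I(R))\ge a^2/(32R)$.

Apply Lemma 3 with $A=I=I(R)$, $A'=\{\theta\}$, $\lambda=1$ and $t=u/4$. Outside probability $e^{-u/4}$,

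$$\log p_i(\theta)\ge\log\frac{a^2}{32R}-\frac u4-KQ_N(I(R)).$$

Let $N'=\lfloor R^{-2\beta}\rfloor<N$. If $N'\ge1$, then $I(R)\subset I_{N'}$. In either case (14) gives $Q_N(I(R))\le Q_{N'}+K\log u$. Combining these bounds with (16),

$$u<V_N\le u/2+K\log u+KQ_{N'}.$$

This forces $Q_{N'}\ge u/K$. By Step 2,

$$\Pr(V_N>u)\le\Pr(V_{N/2}>2u)+Ke^{-u/K},$$

and iteration proves the claim.

Next apply Lemma 3 with $A=\{\theta\}$, $A'=I=I_N$ and $\lambda=1$. By (14) and Step 2, the variables $D_N=\log(p_N(\theta)/\bar p_N(I_N))$ have exponential tails. So do

$$W_N:=-\log\pi_N(I_N)\le V_N+D_N .$$

Finally, use (8) on $(N/2,N]$ with $r=r_{N/2}$, together with $\pi_N(I_{N/2})\le1$. This gives $S_N\le W_{N/2}+K-\sum_{N/2<j\le N}\phi_j\xi_j$. By (6), the $S_N$ have exponential tails as well.

**Step 4: the last median.** Fix $q\ge1$, and let $K_q$ denote constants that may also depend on $q$. For $R>0$ put $M=R^\beta\sqrt n$. Suppose first that $M_0\le M\le n^{1/4}$, where $M_0$ is a large constant. Then $R^\beta\le1/M$, so $R\le R_0$. To bound $\Pr(\widehat\theta_n>\theta+R)$ we may assume $\theta+R<1$. Let $J=[\theta+R/2,\theta+R]$.

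Let $N$ be the power of two in $(n/(2M),n/M]$. Then $N\ge8$, $R^\beta Nb_N\ge a\sqrt{M/2}$, and $b_N/R^\beta\ge a/\sqrt M$. By Step 3 and Lemma 2, outside probability $Ke^{-\sqrt M/K}$,

$$\max_{i\le N}\pi_i(I(R))\ge a^2/16\ge a/\sqrt M .$$

Apply Lemma 5 with $v=a/\sqrt M$, $\lambda=8q$ and $t=\frac18\log M$. By (15), the term $K\lambda\Lambda(I(R))$ exceeds $\frac18\log M$ with probability at most $K_qM^{-q}$. Hence, outside probability $K_qM^{-q}$,

$$\mu_n(J)\ge\mu_N(J)\ge M^{-3/4}/K .$$

Let $N_1$ be the power of two in $(n/4,n/2]$. Since $r_{N_1}\le R/2$, we have $z_{N_1}\le W_{N_1}$ in the notation of Lemma 6. Also $R^\beta nb_n=aM$ and $R^\beta/b_n=M/a$. Lemma 6 and Step 3 now give

$$\Pr(\widehat\theta_n>\theta+R)\le K_qM^{-q}+Ke^{-M/K}+\exp(1-M^{1/4}/K)\le K_qM^{-q}.$$

The same bound holds to the left of $\theta$.

For $n^{1/4}<M\le\sqrt n$, monotonicity in $R$ gives the bound $K_qn^{-q/4}\le K_qM^{-q/2}$. For $M>\sqrt n$ we have $R>1$, and the probability is zero. Bounded values of $M$ or $n$ are absorbed in $K_q$. Thus

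$$\Pr\bigl(\sqrt n\,|\widehat\theta_n-\theta|^\beta>M\bigr)\le K_qM^{-q/2}\qquad\text{for all } M>0.$$

As $q$ is arbitrary, every moment of $|\widehat\theta_n-\theta|/r_n$ is bounded, uniformly in $n$ and over the class. The risk bound follows from (2). ∎
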